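# ASYMPTOTIC BEHAVIOR OF SEQUENTIAL k-CENTROIDS IN COMPACT METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper extends MacQueen's convergence theorem for the $k$-means process from Euclidean space to compact metric spaces, under conditions on entropy and on ties, and shows that some restriction is unavoidable. In the process, each new observation joins the group whose center is nearest, and that center is recomputed. Theorem 1 of [6] concerns a density on a compact convex set. It says that the mean squared distance $W$ from the population to the centers converges a.s., and that the limit is the value of $W$ at an *unbiased* configuration, one in which each center is the mean of its own cell. In section 4 of [6], means are replaced by centroids of order $r$ in a compact metric space. MacQueen conjectured that $W$ still converges a.s. and that every limit point of the centroids is unbiased, and he proved this for $k=r=1$.

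We show that the answer depends on the number $N(\delta)$ of balls of radius $\delta$ needed to cover the space. For $r\ge1$ the relevant condition is that $\log\log N(\delta)$ be integrable at zero; for $r<1$ we use a stronger, weighted form of it. Under this condition we prove the conjecture when ties in distance have probability zero, which is the counterpart of absolute continuity. We also prove it for every distribution on a finite space, with MacQueen's rule for ties. Under the entropy condition alone, we prove that $W$ converges in the Cesàro sense. On the other hand, the conjecture is false for general compact spaces. Both of its assertions, and Cesàro convergence as well, can fail as soon as the integral of $\log\log N(\delta)$ is allowed to diverge. The results are stated in section 2.1, the positive ones are proved in section 2.2, and the counterexample occupies section 3.

The case $k=1$ was settled for all $r>0$ by Sverdrup-Thygeson [10]. For larger $k$, the strong laws of Pollard [9] and, in metric spaces, of Jaffe [4] concern the globally optimal centers of the sample. They do not apply to the sequential process, which never revises an assignment. Dasgupta, Mahajan, and So [3] prove convergence to the set of stationary points for a class of sequential procedures in Euclidean space, by treating them as stochastic gradient methods.

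Closest in method is the work of Mairal, Bach, Ponce, and Sapiro [8] and Mairal [7] on stochastic majorization-minimization. The use of the accumulated within-group cost in lemma 2 comes from there. Those papers rely on strong convexity, which keeps successive iterates close together, and Lyu [5] weakens it by regularizing the steps. In a metric space a centroid need not be unique, and one observation may move it a long way at any time. Most of our effort goes into showing that such jumps do not disturb $W$.

## 2. K-centroids; asymptotic behavior

**2.1. Preliminaries.** Let $(M,\rho)$ be a compact metric space and let $r>0$. Let $z_1,z_2,\dots$ be independent, with a common Borel distribution $p$ whose support is $Z$. For $u\in M$ and a $k$-point $x=(x_1,\dots,x_k)\in M^k$, put

$$c(u,z)=\rho^r(u,z),\qquad m(x,z)=\min_i c(x_i,z),\qquad W(x)=\int m(x,z)\,dp(z).\tag{2.1}$$

Let $b>0$ be an upper bound for the cost $c$. A *centroid* of a finite measure $\nu$ is a point of $M$ minimizing $\int c(\cdot,z)\,d\nu(z)$. The set of centroids is denoted by $C(\nu)$; in particular, $C(0)=M$.

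Let $T_i(x)=\{z:c(x_i,z)=m(x,z)\}$, and let $S_i(x)$ be the set of $z$ for which $i$ is the least index with $z\in T_i(x)$. We call $x$ *unbiased* if each $x_i$ is a centroid of the restriction of $p$ to $S_i(x)$. We call it *weakly unbiased* if $p=\nu_1+\dots+\nu_k$, where $\nu_i$ is a measure concentrated on $T_i(x)$ and $x_i\in C(\nu_i)$. The second notion differs from the first only in allowing tied mass to be divided in any way.

The process starts at time $k$ with the groups $\{z_i\}$ and with $x^k=(z_1,\dots,z_k)$. The point $z_{n+1}$ joins a group $i$ with $z_{n+1}\in T_i(x^n)$. Then $x_i^{n+1}$ is a centroid of the enlarged group, and the other centroids are unchanged. Choices among nearest groups or among centroids may be made in any nonanticipating way. That is, the process and the sample are adapted to increasing $\sigma$-fields $\mathcal F_n$, with $z_{n+1},z_{n+2},\dots$ independent of $\mathcal F_n$.

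Let $N(\delta)$ be the least number of closed balls of radius $\delta$ covering $M$, and let $q=\min(r,1)$. Our entropy condition is

$$\int_0^1\delta^{q-1}\log\log(2+N(\delta))\,d\delta<\infty.\tag{2.2}$$

**THEOREM 1.** *Suppose that either*

(a) *condition (2.2) holds, and $p\{z:\rho(u,z)=\rho(v,z)\}=0$ for all $u\ne v$ in $M$; or*

(b) *$M$ is finite, and $z_{n+1}$ always joins the group $i$ with $z_{n+1}\in S_i(x^n)$.*

*Then a.s. $W(x^n)$ converges and every limit point of $x^n$ is unbiased.*

The next theorem makes no assumption about ties.

**THEOREM 2.** *If (2.2) holds, there is a random variable $W_\infty$ such that a.s.*

$$\limsup_n W(x^n)=W_\infty,\qquad \frac1n\sum_{t=k}^n|W(x^t)-W_\infty|\to0,\tag{2.3}$$

*and every limit point $x$ of $x^n$ with $W(x)=W_\infty$ is weakly unbiased.*

For $r\ge1$, condition (2.2) is sharp for theorem 2 in the following sense.

**THEOREM 3.** *Let $r>0$ and $k\ge2$. Let $\psi$ be a finite nonincreasing function on $(0,1]$ with $\psi(\delta)\ge\delta^{-1/2}$ and $\int_0^1\psi=\infty$. Then there are a compact metric space $M$, with $\log\log(2+N(\delta))\le\psi(\delta)$ for all small $\delta$, and a distribution $p$ on it with the following property. However the choices are made, there is positive probability that the averages $n^{-1}\sum_{t=k}^nW(x^t)$ fail to converge and that $x^n$ has a limit point which is not weakly unbiased.*

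**2.2. Proofs.** We assume (2.2) throughout this section; it is automatic for finite $M$. Let

$$\Delta_j=E\sup_x\Big|W(x)-\frac1j\sum_{t=1}^jm(x,z_t)\Big|.$$

**LEMMA 1.** $\sum_j\Delta_j/j<\infty$.

PROOF. For some constant $K$ we have $|m(x,z)-m(y,z)|\le K\max_i\rho^q(x_i,y_i)$. Let $\delta_j=\inf\{\delta>0:\log N(\delta)\le\sqrt j\}$. For $\delta>\delta_j$, apply Hoeffding's bound for the expected maximum of finitely many sample means to a net of $N(\delta)^k$ $k$-points. Letting $\delta\downarrow\delta_j$ gives

$$\Delta_j\le2K\delta_j^q+b\big[(\log2+k\sqrt j)/(2j)\big]^{1/2}.$$

The last term is $O(j^{-1/4})$. Since $\delta_j>\delta$ implies $j<(\log N(\delta))^2$,

$$\sum_j\frac{\delta_j^q}{j}\le\int_0^{\operatorname{diam}M}q\delta^{q-1}\big[1+2\log\log(2+N(\delta))\big]\,d\delta<\infty.\qquad\square$$

Let $H_i^n(u)$ be the sum of $c(u,z_t)$ over the members of group $i$ at time $n$, and let $F_n=\sum_i\min H_i^n$. Comparing the new centroids with the old ones, we get

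$$0\le F_{n+1}-F_n\le m(x^n,z_{n+1}).\tag{2.4}$$

In the other direction, $\sum_iH_i^n(x_i^{n+j})\ge F_n$, so that

$$F_{n+j}-F_n\ge\sum_{t=n+1}^{n+j}m(x^{n+j},z_t).\tag{2.5}$$

**LEMMA 2.** *The sequence $F_n/n$ converges a.s. to a limit $W_\infty$. With $\epsilon_J=\sum_{j\ge J}\Delta_j/(j+1)$, we have for $n\ge k$ and $J\ge1$*

$$E[W_\infty\mid\mathcal F_n]\le\frac1J\sum_{j=0}^{J-1}E[W(x^{n+j})\mid\mathcal F_n]+\epsilon_J.\tag{2.6}$$

PROOF. Fix $n$ and put $f_j=(F_{n+j}-F_n)/j\in[0,b]$. Let $R_j$ be the supremum in the definition of $\Delta_j$, formed from $z_{n+1},\dots,z_{n+j}$. By (2.5), $W(x^{n+j})\le f_j+R_j$. Hence (2.4) gives

$$f_{j+1}\le f_j+\frac{R_j+\xi_j}{j+1},\qquad \xi_j=m(x^{n+j},z_{n+j+1})-W(x^{n+j}).\tag{2.7}$$

The $\xi_j$ are bounded martingale differences. By this and lemma 1, $\sum(R_j+\xi_j)/(j+1)$ converges a.s. Subtracting its partial sums from $f_j$ leaves a bounded nonincreasing sequence. Thus $f_j$ converges, and $F_j/j$ has the same limit.

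Now sum (2.7) over $j\ge J$ and take conditional expectations, using $E[R_j\mid\mathcal F_n]=\Delta_j$. We get $E[W_\infty\mid\mathcal F_n]\le E[f_J\mid\mathcal F_n]+\epsilon_J$, and (2.4) finishes the proof. $\square$

To control the jumps, we record how far each point of $M$ is from being a centroid. A *state* is a pair $s=(x,h)$, where $x\in M^k$ and $h=(h_1,\dots,h_k)$ consists of lower semicontinuous functions $h_i:M\to[0,\infty]$ with $h_i(x_i)=0$. The state $s^n$ of the process has $h_i^n=H_i^n-\min H_i^n$. For any state, let $D_i$ be the closure of $\{h_i<\infty\}$. It contains $x_i$.

We identify each $h_i$ with its epigraph in the compact space $M\times[0,\infty]$ and use the Hausdorff metric. The states then form a compact metric space. Convergence of the $h_i$ is $\Gamma$-convergence (see [2]): $g^n\to g$ means that $\liminf g^n(u^n)\ge g(u)$ whenever $u^n\to u$, and that each $u$ is the limit of some sequence $u^n$ with $g^n(u^n)\to g(u)$. It follows that minima converge, and that convergence is preserved on adding uniformly convergent continuous functions.

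To *feed* a point $z$ to a state is to choose $i$ with $z\in T_i(x)$, replace $h_i$ by $h_i+c(\cdot,z)$ less its minimum, and replace $x_i$ by a zero of the new function. The result is a *$z$-successor* of the state. By the preceding remarks, the set of triples $(s,z,s')$ such that $s'$ is a $z$-successor of $s$ is closed.

Finally, let $\nu_i^n$ put mass $1/n$ at each member of group $i$ at time $n$, and give measures the weak topology. The sequence $(s^n,\nu^n)$ lies in a compact metrizable space.

**LEMMA 3.** *With probability one, every limit point $(s,\nu)$ of $(s^n,\nu^n)$ has the following properties.*

(i) *We have $\sum\nu_i=p$ and $D_i\subset C(\nu_i)$. For every $y\in\prod C(\nu_i)$,*

$$W_\infty-W(y)=\sum_i\int[c(y_i,z)-m(y,z)]\,d\nu_i(z)\ge0.\tag{2.8}$$

(ii) *Some $y\in\prod D_i$ has $W(y)=W_\infty$.*

(iii) *For every $z\in Z$ there is a $z$-successor $s'$ of $s$ such that $(s',\nu)$ is also a limit point.*

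PROOF. (i) The empirical distributions converge to $p$ a.s. Along a subsequence converging to $(s,\nu)$, the functions $H_i^n/n$ converge uniformly to $\int c(\cdot,z)\,d\nu_i(z)$. The minima of these $k$ limits therefore add up to $W_\infty$, which gives (2.8). If $h_i(u)<\infty$, then $h_i^n(u^n)/n\to0$ for some $u^n\to u$, so $u$ belongs to the closed set $C(\nu_i)$.

(ii) Let $W_J^n=\max\{W(y):\sum_ih_i^n(y_i)\le Jb\}$. For $0\le j<J$ we have $\sum_ih_i^n(x_i^{n+j})\le F_{n+j}-F_n\le Jb$. So (2.6) gives $E[W_\infty\mid\mathcal F_n]\le W_J^n+\epsilon_J$. The left side tends to $W_\infty$ a.s., by the martingale convergence theorem. Along our subsequence, a limit point of the maximizers lies in $\prod D_i$ and has $W\ge W_\infty-\epsilon_J$. Let $J\to\infty$, and use compactness and (2.8).

(iii) Let $U$ and $B$ range over countable bases for the space of pairs $(s,\nu)$ and for $M$, with $p(B)>0$. By the conditional Borel–Cantelli lemma, the following holds a.s. for all $U$ and $B$: if $(s^n,\nu^n)\in U$ infinitely often, then $z_{n+1}\in B$ at infinitely many of these times. Shrink $U$ to $(s,\nu)$ and $B$ to $z$. The assertion follows from compactness, the closedness of the successor relation, and $\nu^{n+1}-\nu^n\to0$. $\square$

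Theorem 2 can now be proved. Every limit point $x$ of $x^n$ belongs to some limit point $(s,\nu)$. By (2.8), $W(x)\le W_\infty$, and in the case of equality each $\nu_i$ is concentrated on $T_i(x)$, so that $x$ is weakly unbiased. Thus $\limsup W(x^n)\le W_\infty$. By (2.4) and the strong law for bounded martingale differences, $\liminf n^{-1}\sum_{t=k}^nW(x^t)\ge W_\infty$. These two inequalities give (2.3).

The rest of the argument is deterministic. Fix a sample sequence for which lemma 3 holds and a limit point $\nu$ of $\nu^n$. Let $\Omega$ be the compact set of states $s$ for which $(s,\nu)$ is a limit point. Call a state of $\Omega$ *low* if $W(x)<W_\infty$. By (2.8), this means that $c(x_i,z)>m(x,z)$ for some $i$ and some $z$ in the support of $\nu_i$. We shall show that no state is low, using three facts about feeding.

(F1) After finitely many feedings, the points fed to a group cost no more in total from its final centroid than from its initial one. This is because the final centroid minimizes the sum of this cost and the initial $h_i$, while the initial centroid minimizes $h_i$. In particular, feeding $z$ never moves a centroid farther from $z$.

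(F2) Feeding does not change the $D_i$. Inclusion of $D_i$ in a fixed closed set is preserved under limits of states.

(F3) Suppose $z$ is fed forever and we pass to a limit point of the resulting states; we call this *saturating* with $z$. Some group $i$ receives infinitely many copies. In the limit state, $c(\cdot,z)$ is constant on $D_i$, and its value there is at most the initial $m(x,z)$.

To verify (F3), let $c_0$ be the infimum of $c(\cdot,z)$ on the initial $D_i$. By (F1), $c_0\le m(x,z)$. After group $i$ has received $K$ copies, its function is at least $K[c(u,z)-c(v,z)]-h_i(v)$ at $u$, for every $v$ with $h_i(v)<\infty$. The limit is therefore infinite wherever $c(u,z)>c_0$.

Given a nonempty set $G$ of indices, put

$$m_G(x,z)=\min_{i\in G}c(x_i,z),\qquad a(x,z)=\min_{j\notin G}c(x_j,z)-m_G(x,z),$$

where an empty minimum is $b+1$. A *$G$-feeding* is a feeding of a point $z\in Z$ with $a(x,z)>0$. It affects only groups in $G$, and by (F1) it does not decrease $a(x,z)$. Borrowing a term from [1], we call a closed set of states *viable* if it contains a $z$-successor of each of its states $(x,h)$ for every $z\in Z$ with $a(x,z)>0$.

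**LEMMA 4.** *Assume (a). Let $(x,h)$ belong to a viable set $\mathcal E$, and let $z_0\in Z$ satisfy $a(x,z_0)>0$. Then $\mathcal E$ contains a state $(x',h')$, agreeing with $(x,h)$ outside $G$, such that*

(i) *$D_i$ is a single point for some $i\in G$;*

(ii) *$a(x',z_0)>0$;*

(iii) *if $i\in G$, $j\notin G$, and $x_i\ne x_j$, then $x_i'\ne x_j$.*

PROOF. Write $e(z)=\min_{j\notin G}c(x_j,z)$. Saturate with $z_0$, staying in $\mathcal E$. By (F3) and uniform continuity, there are $i_0\in G$, $\gamma>0$, and a closed neighborhood $B$ of $z_0$ in $Z$ such that $c(u,z)\le e(z)-\gamma$ for all $u\in D_{i_0}$ and $z\in B$. By (F2), every $z\in B$ then has $a\ge\gamma$ in all subsequent states.

Saturate in turn with the points of a sequence dense in $B$, and let $(x',h')$ be a limit point of the resulting states. In this state the closed sets

$$\{z\in B:c(\cdot,z)\text{ is constant on }D_i\},\qquad i\in G,$$

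cover the dense sequence, and hence $B$. Since $p(B)>0$, one of them has positive probability, and (a) gives (i). Assertion (ii) holds because $z_0\in B$.

For (iii), a group which is never fed keeps its centroid. A group which is fed satisfies $\min_{z\in B}[c(x_i,z)-e(z)]\le-\min(\gamma,a(x,z_0))$ from its first feeding on, by (F1); here $x_i$ is its current centroid and $a(x,z_0)$ is the initial value. This condition passes to limits, and no $x_j$ with $j\notin G$ satisfies it. $\square$

**LEMMA 5.** *Let $\mathcal R$ be viable, let $\mathcal A\subset\mathcal R$ be closed, and let $\mathcal T\subset\mathcal R$ be relatively open. Suppose every viable subset of $\mathcal R$ which meets $\mathcal A$ also meets $\mathcal T$. Then there is a number $K_0$ such that from every state in $\mathcal A$ some sequence of at most $K_0$ $G$-feedings, staying in $\mathcal R$, leads to $\mathcal T$.*

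PROOF. Let $P_K$ be the set of states in $\mathcal R$ from which no such sequence of length at most $K$ exists. These sets decrease, and $P_0=\mathcal R\setminus\mathcal T$ is closed. Hence $\mathcal E=\bigcap_K\overline{P_K}$ is disjoint from $\mathcal T$.

Let $s=(x,h)\in\mathcal E$, and let $z\in Z$ satisfy $a(x,z)>0$. Take $s_K\in P_K$ tending to $s$. For large $K$, feeding $z$ to $s_K$ is a $G$-feeding, so $s_K$ has a $z$-successor in $\mathcal R$, and this lies in $P_{K-1}$. A limit point of these successors is a $z$-successor of $s$ in $\mathcal E$. Thus $\mathcal E$ is viable, and so it misses $\mathcal A$. By compactness some $P_K$ misses $\mathcal A$. $\square$

We now prove theorem 1 under (a). Suppose $\Omega$ contains low states. Choose one, $s=(x,h)$, for which the set $I=\{i:D_i\text{ is a single point}\}$ has as many elements as possible.

If $m(x,z)$ were attained by an index in $I$ for almost every $z$, we would have $W(y)\le W(x)<W_\infty$ on $\prod D_i$, contrary to lemma 3(ii). Using (a), we can therefore find $z_0\in Z$ and $u\in M$ such that $G=\{i:x_i=u\}$ is nonempty and disjoint from $I$, and $a(x,z_0)>0$.

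Let $\mathcal R$ consist of the states of $\Omega$ which agree with $s$ outside $G$. It is viable by lemma 3(iii). Put $\nu_G=\sum_{i\in G}\nu_i$ and $e(z)=\min_{j\notin G}c(x_j,z)$, and define the compact set

$$\mathcal K=\Big\{y\in\prod C(\nu_i):\ y_j=x_j\text{ for }j\notin G,\ W(y)=W_\infty\Big\}.$$

By the choice of $s$, *a state of $\mathcal R$ in which some $D_i$, $i\in G$, is a single point is not low, and so its $k$-point lies in $\mathcal K$.* In particular $\mathcal K$ is nonempty, by lemma 4.

First, we claim that

$$\delta:=\int[c(u,z)-e(z)]^+\,d\nu_G(z)>0.\tag{2.9}$$

Otherwise, by (2.8), there are $j\notin G$ and $z^*$ in the support of $\nu_j$ with $c(x_j,z^*)>m(x,z^*)$. If $a(x,z^*)\le0$, then $e(z^*)<c(x_j,z^*)$, and every state of $\mathcal R$ is low. If $a(x,z^*)>0$, then lemma 4 applied at $z^*$ gives a state which is low by its part (ii). Both contradict the italicized statement.

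Second, we claim that

$$a(y,z)>0\quad\text{for }\nu_G\text{-almost every }z,\text{ whenever }y\in\mathcal K.\tag{2.10}$$

For $i\in G$, (2.8) gives $c(y_i,z)\le e(z)$ for $\nu_i$-almost every $z$. By (a), it suffices to exclude the case $y_i=x_j$ with $j\notin G$ and $\nu_i\ne0$. In that case $x_j\in C(\nu_i)$. Lemma 4 gives $y'\in\mathcal K$ with $y_i'\ne x_j$. By (2.8) and (a), $c(y_i',z)<c(x_j,z)$ for $\nu_i$-almost every $z$, so $x_j$ is not a centroid of $\nu_i$. This contradiction proves (2.10).

Let $\mu$ be the restriction of $\nu_G$ to $\{z:c(u,z)\le e(z)\}$. For $y\in\mathcal K$ and $i\in G$, both $u$ and $y_i$ are centroids of $\nu_i$, and $c(y_i,z)=m_G(y,z)\le e(z)$ for $\nu_i$-almost every $z$. Hence $\int[m_G(y,z)-c(u,z)]\,d\nu_G=0$, and the set where $c(u,z)>e(z)$ contributes at most $-\delta$ to this integral. Therefore

$$\int[m_G(y,z)-c(u,z)]\,d\mu(z)\ge\delta,\qquad y\in\mathcal K.\tag{2.11}$$

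In particular $\mu\ne0$. We normalize it to a probability measure, which preserves (2.11).

There are a number $\gamma\in(0,a(x,z_0)]$, points $\zeta_1,\dots,\zeta_L\in Z$, and an open set $U\supset\mathcal K$ such that for every $y\in U$,

$$\sum_{l=1}^L[m_G(y,\zeta_l)-c(u,\zeta_l)]>\frac{L\delta}2,\qquad\#\{l:a(y,\zeta_l)<\gamma\}<\frac{L\delta}{4b}.\tag{2.12}$$

To see this, take a continuous nonincreasing function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. By (2.10) and Dini's theorem, $\int\chi(a(y,z)/\gamma)\,d\mu(z)\to0$ uniformly on $\mathcal K$ as $\gamma\downarrow0$. Fix $\gamma$ making this integral less than $\delta/(4b)$. Then approximate $\mu$ weakly by the uniform distribution on $L$ points of $Z$, with repetitions allowed. The integrands are equicontinuous, so the approximation is uniform in $y$, and the strict inequalities extend to a neighborhood of $\mathcal K$.

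Let $\mathcal T$ be the set of states of $\mathcal R$ whose $k$-point is in $U$. Let $\mathcal A$ be the set of states of $\mathcal R$ with $a\ge\gamma$ at some point of $Z$. By lemma 4 and the italicized statement, lemma 5 applies and supplies $K_0$.

Starting from $s\in\mathcal A$, go to $\mathcal T$ in at most $K_0$ steps. If some unused $\zeta_l$ has $a\ge\gamma$ in the current state, feed it $K$ times within $\mathcal R$. By (F1) the new state is in $\mathcal A$, so we can return to $\mathcal T$ in at most $K_0$ steps. Repeat as long as possible. We stop at a $k$-point $y\in U$, with fewer than $L\delta/(4b)$ of the $\zeta_l$ unused.

Every point was fed to a group in $G$, and all these groups began with the centroid $u$. By (F1) and (2.12),

$$0\ge\sum_{z\text{ fed}}[m_G(y,z)-c(u,z)]\ge\frac{KL\delta}4-(L+1)K_0b.$$

This is false for large $K$, so there is no low state.

Since $\nu$ was arbitrary, $W(x^n)\to W_\infty$ and every limit point $x$ is weakly unbiased. By (a), the sets $T_i(x)$ belonging to distinct locations overlap only in null sets. The sum of the $\nu_i$ at a given location is thus the restriction of $p$ to $S_i(x)$ for the least such $i$, and that location is a centroid of the sum. The other $S_i(x)$ at the same location are empty. Hence $x$ is unbiased.

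It remains to treat (b). Choose $\epsilon>0$ with $k\epsilon$ smaller than every positive difference between values of $c$, and charge group $i$ the cost $c_i(u,z)=c(u,z)+i\epsilon$. The centroids and the $h_i$ are unchanged, and $S_i(x)$ is exactly the set where $i$ is the unique minimizer of $c_i(x_i,z)$. In place of $W$ we have

$$W^\epsilon(x)=W(x)+\epsilon\sum_i i\,p(S_i(x)).\tag{2.13}$$

Lemmas 1, 2, 3, and 5 hold with the same proofs for these costs, with a limit $W^\epsilon_\infty$ and with $z$ always fed to the group with $z\in S_i(x)$. Take $G=\{1,\dots,k\}$. By (F1), a group which receives $z$ also receives all immediately following copies of it.

Every nonempty viable subset of $\Omega$ contains a state which is not low. Indeed, take a state in it with $\sum_i\#D_i$ least. By (F2) and (F3), $c(\cdot,z)$ is constant on $D_i$ for each $z\in Z\cap S_i(x)$. Thus $W^\epsilon\le W^\epsilon(x)$ on $\prod D_i$, and lemma 3(ii) shows that the state is not low. The states which are not low form a relatively open set, since $M$ is finite. By lemma 5, this set can be reached from anywhere in $\Omega$ in a bounded number of steps. By (2.8), at each of its states $\nu_i$ is the restriction of $p$ to $S_i$. So all these states send a given $z\in Z$ to the same group $i(z)$.

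Suppose $(x,h)\in\Omega$ is low. Then it sends some $z^*\in Z$ to a group $j$ with $\gamma=c_{i(z^*)}(x_{i(z^*)},z^*)-c_j(x_j,z^*)>0$. Feed $\lfloor Kp(\{z\})\rfloor$ copies of each $z\in Z$, beginning with $z^*$, and after each batch return to a state which is not low. Let $y$ be the final $k$-point. Measured from the initial centroids of their groups, the points fed cost $K[W_\infty^\epsilon-\gamma p(\{z^*\})]+O(1)$. Measured from the final centroids, they cost at least $KW^\epsilon(y)-O(1)=KW^\epsilon_\infty-O(1)$. This contradicts (F1) for large $K$.

Therefore $W^\epsilon(x^n)$ converges a.s. and every limit point is unbiased. Using (2.13) for two values of $\epsilon$, we see that $W(x^n)$ converges as well. This proves theorem 1.

**2.3. Remarks.** Condition (2.2) is mild. It holds whenever $\log N(\delta)$ is bounded by a power of $1/\delta$, as in all the usual finite-dimensional spaces and many function spaces. Case (a) includes absolutely continuous distributions on a sphere with geodesic distance, and on any compact subset of Euclidean space, convex or not, for every $r>0$. Case (b) includes the binary sequences under Hamming distance mentioned in [6].

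There is a third useful case. Assume (2.2), and suppose that every nonzero measure $\nu\le p$ has a unique centroid, as in a compact metric tree with $r=2$. Then, whatever the ties, a.s. $W(x^n)$ converges and all limit points are weakly unbiased. For suppose a state is low, with $c(x_i,z)>m(x,z)$ at a point $z$ in the support of $\nu_i$. We have $D_i=\{x_i\}$. After saturating with $z$, (F3) gives $c(y_i,z)>m(y,z)$ for every $y\in\prod D_j$. By (2.8), this contradicts lemma 3(ii).

The Euclidean theorem of [6] also provides an unbiased $k$-point with distinct coordinates. This is not part of the conjecture and cannot hold in general, since $M$ may have fewer than $k$ points. Nor do we assert that $x^n$ itself converges. Three questions are left open: whether (2.2) alone makes $W(x^n)$ converge; whether (2.2) is needed when all ties have probability zero, a property our counterexample does not have; and what the sharp entropy condition is for $r<1$.

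## 3. Spaces of large entropy

We now prove theorem 3, taking $k=2$ until the end. The first centroid will lie near a circle, and the points assigned to it will tend to hold it wherever it is, although $W$ varies along the circle. In this respect the example resembles Whitney's function [11], which is not constant on a connected set of critical points. Near the circle we place finite sets of points which fit samples of limited size unusually well. As the sample outgrows one such set, the centroid moves to the next. Divergence of $\int\psi$ permits infinitely many revolutions.

**3.1. The space.** Let $a_j=\sup\{\delta\in(0,1]:\psi(\delta)\ge10j\}$. Then $a_j$ is nonincreasing, $a_j\ge(10j)^{-2}$, and $\sum a_j\ge\int_0^1(\psi/10-1)=\infty$. Put $\beta_1=1$ and $\beta_j=\min(a_j,1/j)$ for $j\ge2$. This sequence is nonincreasing, and

$$(10j)^{-2}\le\beta_j\le1/j,\qquad\sum\beta_j=\infty,\qquad\#\{j:\beta_j>\delta\}\le1+\psi(\delta)/10.\tag{3.1}$$

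The divergence follows from Cauchy's condensation test. Put

$$\alpha_j=(\beta_1+\dots+\beta_j)/40,\qquad n_j=10^{4j}n_0.$$

We shall choose a large integer $Q$ and a small $\tau>0$, both depending only on $r$, and then a large multiple $n_0$ of $2Q$.

The space is a finite union of *blocks*. The block $Y$ consists of the circle $\mathbb R/2\pi\mathbb Z$ together with all pairs $(j,\sigma)$, where $j\ge1$ and $\sigma$ is a subset of $\{1,\dots,8n_j\}$ with $n_j$ elements. Such a pair has *level* $j$ and *angle* $\alpha_j$. A point of the circle is its own angle, and $d$ denotes arc distance. The block $O$ consists of three points $o_1,o_2,o_3$. Neither $Y$ nor $O$ carries any probability.

There are also $Q$ data blocks of each of four types, each block having probability $1/(4Q)$. We list the types together with a function $g$; here $y\in Y$ has angle $\theta$.

*Type A.* A point is a sequence $v=(v_1,v_2,\dots)$, with the $v_j$ independent and uniform on $\{1,\dots,8n_j\}$. Put $g(y,v)=0$ for $y$ on the circle. For $y=(j,\sigma)$, put $g(y,v)=-\beta_j$ if $v_j\in\sigma$, and $g(y,v)=\beta_j$ otherwise.

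*Type B.* A point is a pair $(f,w)$. The odd positive integer $f$ has probability $f^{-3/2}/\kappa$, where $\kappa=\sum_{f\text{ odd}}f^{-3/2}<1.8$, and $w$ is an independent uniform angle. Put

$$g(y,(f,w))=-16\kappa f^{-1/2}\cos(f\theta-w),\qquad g(o_i,(f,w))=0.$$

The block also contains a point $\infty$, of probability zero, at which $g=0$.

*Type C.* The block is one point, at which $g(o_i,\cdot)$ equals $-\sqrt2/60,\ 0,\ 2/60$ for $i=1,2,3$.

*Type E.* The block is one point, at which $g(o_i,\cdot)$ equals $3/60,\ 0,\ -3/60$ for $i=1,2,3$, and $g(y,\cdot)=(\cos\theta)/10$.

Thus $|g|\le30$. Wherever $g(u,z)$ has been defined, put

$$\rho^r(u,z)=1+\tau(30+g(u,z)).\tag{3.2}$$

The distance is 2 between $Y$ and $O$, between $Y$ and type C, between $O$ and type A, and between types A and C. All remaining distances between different blocks are $3/2$. Within a block, $\rho(u,v)$ is the supremum of $|\rho(u,w)-\rho(v,w)|$ over $w$ outside the block.

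Choose $Q$ and $\tau$ so that

$$1+60\tau<\min\{(1-5/Q)(3/2)^r,\ 1+(2^r-1)/5\},\tag{3.3}$$

and so that $\rho$ in (3.2) has Lipschitz constant at most $1/2$ as a function of $g$. Distances between blocks lie in $[1,2]$, and distances within a block are at most 1. The triangle inequality follows at once in each case. Distinct points of a block have distinct functions $g$, so $\rho$ is a metric.

Each block is compact. For $Y$, this is because every level is finite and level $j$ lies within $\beta_j/2$ of the circle. An A block is a continuous image of a product of finite sets. In a B block, $(f,w)\to\infty$ uniformly as $f$ increases.

Let $J=\#\{j:\beta_j>\delta\}$. Levels beyond $J$ lie within $\delta/2$ of the circle, and points of an A block which agree in the first $J$ places are within $\delta$ of each other. Also, $g$ is uniformly Hölder of order $1/2$ in $\theta$ along the circle, so the circle is covered by $O(\delta^{-2})$ balls of radius $\delta/2$. A B block is covered by $O(\delta^{-3})$ balls of radius $\delta$. Hence

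$$N(\delta)\le O(\delta^{-3})+J2^{8n_J}+Q(8n_J)^J.$$

It follows that $\log\log(2+N(\delta))\le J\log10^4+O(\log\log(1/\delta))$. Since $\log10^4<10$ and $\psi(\delta)\ge\delta^{-1/2}$, (3.1) shows that this is at most $\psi(\delta)$ for small $\delta$.

**3.2. An event of positive probability.** Condition on the event that $z_1$ is of type A, $z_2$ is of type C, and the first $n_0$ points include $n_0/(2Q)$ from each block of these two types. This event has positive probability. A group made of A points has its centroids in $Y$ or of type A. A group made of C points has its centroids in $O$ or of type C. By induction, at time $n_0$ group 1 consists of the A points and group 2 of the C points.

Let $\theta_t$ be the angle of $x_1^t$ if $x_1^t\in Y$, and zero otherwise. Let $X_t(\theta)=g(\theta,z_{t+1})$ if $z_{t+1}$ is of type B and $g(\theta_t,z_{t+1})<0$, and let $X_t(\theta)=0$ otherwise. Integrate over $w$ and use the Fourier series $|x|=\pi/2-(4/\pi)\sum_{f\text{ odd}}f^{-2}\cos fx$ on $[-\pi,\pi]$. For $t\ge n_0$ this gives

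$$E[X_t(\theta)\mid\mathcal F_t]=-\frac4\pi\sum_{f\text{ odd}}\frac{\cos f(\theta-\theta_t)}{f^2}=d(\theta,\theta_t)-\frac\pi2.\tag{3.4}$$

For large $n_0$, the following hold for all $n\ge n_0$ with conditional probability at least $1/2$.

(i) Of the first $n$ points, at least $n/5$ are of type A, at least $n/5$ are of type C, and at most $n/Q$ lie in any one block.

(ii) If $j\ge1$ and $n\ge n_{j+1}/10$, then for each $(j,\sigma)$, fewer than $n/10$ of the first $n$ points are of type A with $v_j\in\sigma$.

(iii) $\sup_\theta\big|\sum_{t=n_0}^{n-1}[X_t(\theta)-d(\theta,\theta_t)+\pi/2]\big|\le n^{3/4}$.

Indeed, by Hoeffding's inequality, (i) fails at time $n$ with probability exponentially small in $n$. In (ii), each count is at most $n_0+\mathrm{Bin}(n-n_0,1/32)$ with $n_0\le n/1000$, so it reaches $n/10$ with probability at most $e^{-2n/225}$. There are at most $n$ relevant levels, and each has at most $2^{8n_j}\le e^{6n/1000}$ points. For (iii), apply Azuma's inequality at $n$ equally spaced angles. Hölder continuity extends the bound to all angles with an error $O(n^{1/2})$, so the failure probability is at most $2n\exp(-c_1n^{1/2})$ for an absolute $c_1>0$. All these bounds are summable in $n$ and do not depend on $n_0$.

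We work on this event from now on. We also discard the null sets on which the strong law for the types fails, or some B point has $g(\theta_t,z_{t+1})=0$.

For all $n\ge n_0$, group 1 contains all the A points, group 2 contains all the C points, and $x^n\in Y\times O$. To see this, suppose the assertion about the groups holds at time $n$. For group 1, every point of $Y$ has average cost at most $1+60\tau$. By (i), a point of a data block has average cost at least $(1-5/Q)(3/2)^r$, and a point of $O$ has average cost at least $1+(2^r-1)/5$. So $x_1^n\in Y$ by (3.3), and in the same way $x_2^n\in O$. The next point, if of type A or C, then joins the required group.

**3.3. The first centroid.** A point of type B joins group 1 exactly when $g(\theta_t,z_{t+1})<0$. By (iii), for $y\in Y$ with angle $\theta$,

$$H_1^n(y)/\tau=\text{const}+\Phi_n(\theta)+\Gamma_n(y)+R_n(\theta),\qquad|R_n|\le n^{3/4}.\tag{3.5}$$

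Here $\Gamma_n(y)$ is the sum of $g(y,\cdot)$ over the A points, and

$$\Phi_n(\theta)=\sum_{t=n_0}^{n-1}d(\theta,\theta_t)+\frac{e_n\cos\theta}{10},$$

where $e_n\le n-n_0$ is the number of E points in group 1.

Let $A_n\ge n/5$ be the number of A points. On the circle $\Gamma_n=0$. At level $j$ we have $\Gamma_n\ge-\beta_jA_n$. Equality is attained when $n\le n_j$, because $\sigma$ can then contain every observed $v_j$. When $n\ge n_{j+1}/10$, (ii) gives $\Gamma_n>0$ throughout level $j$. Each point of that level is then worse than the point $\alpha_j$ of the circle, and cannot be a centroid.

**LEMMA 6.** *If $n_0$ is large enough, $x_1^n$ has level 1 for $n_0\le n\le n_1$. For $j\ge1$ and $n_j<n\le n_{j+1}$, it has level $j$ or $j+1$, and it has level $j+1$ once $n\ge n_{j+1}/10$.*

PROOF. We use induction on $n$. For $n\le n_1$, all the angles $\theta_t$ in $\Phi_n$ equal $\alpha_1$, so $\Phi_n$ is least at $\alpha_1$. The best point of level 1 has $\Gamma_n=-A_n$, while all points not of level 1 have $\Gamma_n\ge-A_n/2$. The difference is at least $n/10$, which exceeds $2n^{3/4}$.

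Now let $n_j<n\le n_{j+1}$. Levels below $j$ are excluded, and so is level $j$ when $n\ge n_{j+1}/10$. It suffices to show that the best point $y^*$ of level $j+1$ is better than every $y$ on the circle or of a level $i\ge j+2$. Let $\theta$ be the angle of $y$, and put $D=d(\theta,\alpha_{j+1})$.

At least $0.9n$ of the angles $\theta_t$ in $\Phi_n$ equal $\alpha_j$ or $\alpha_{j+1}$, namely those with $t\ge n_j/10$. Each of these contributes at least $D-\beta_{j+1}/20$ to $\Phi_n(\theta)-\Phi_n(\alpha_{j+1})$. The remaining angles and the cosine term together contribute at least $-0.2nD$. In particular,

$$\Phi_n(\theta)-\Phi_n(\alpha_{j+1})\ge-n\beta_{j+1}/20.$$

If $y$ is on the circle, or if $\beta_i\le\beta_{j+1}/2$, then $\Gamma_n(y)-\Gamma_n(y^*)\ge n\beta_{j+1}/10$. So $\Phi_n+\Gamma_n$ is larger at $y$ by at least $n\beta_{j+1}/20$.

If instead $\beta_i>\beta_{j+1}/2$, then by (3.1),

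$$\beta_{j+2}/40\le\alpha_i-\alpha_{j+1}\le2i\beta_i/40\le1/20.$$

Thus $\alpha_j,\alpha_{j+1},\alpha_i$ lie in this order on a short arc, and each of the angles with $t\ge n_j/10$ contributes exactly $D$. Since $\Gamma_n(y)\ge\Gamma_n(y^*)$, the excess at $y$ is at least $0.7nD$.

In both cases the excess is at least $n\beta_{j+2}/60$. We have $\beta_{j+2}\ge(10j+20)^{-2}$ and $n>10^{4j}n_0$. So, for large $n_0$, the excess is greater than $2n^{3/4}$ for every $j$, and (3.5) completes the induction. $\square$

It follows that the distance from $x_1^n$ to the circle tends to zero. Also, $\alpha_j\to\infty$ by steps tending to zero, and each level multiplies the time by $10^4$. Hence every open arc contains $\theta_n$ throughout a sequence of time intervals $[n',n'']$ with $n'\to\infty$ and $n''/n'\to\infty$.

**3.4. The second centroid.** Let $\lambda_n$ be the number of E points in group 2 divided by the number of C points. Apart from a common term and a common positive factor, the costs of $o_1,o_2,o_3$ for group 2 are

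$$3\lambda_n-\sqrt2,\qquad0,\qquad2-3\lambda_n.\tag{3.6}$$

So $x_2^n=o_1$ when $\lambda_n<\sqrt2/3$, and $x_2^n=o_2$ when $\sqrt2/3<\lambda_n<2/3$. Whatever $x_2^n$ may be, an E point joins group 1 if $\cos\theta_n<-1/2$, and joins group 2 if $\cos\theta_n>1/2$.

Take $\theta$ with $\cos\theta<-1/2$, and a small arc about it. On the corresponding time intervals $\lambda_n\le5n'/n$, so $x_2^n=o_1$ for $11n'\le n\le n''$. As the arc is arbitrarily small, $W(\theta,o_1)$ is a limit point of the averages $n^{-1}\sum_{t=k}^nW(x^t)$. Types A, B, and C make contributions to $W(\theta,o_1)$ which do not depend on $\theta$, so on this range

$$W(\theta,o_1)=\text{const}+\tau(\cos\theta)/40.$$

The averages therefore do not converge.

On the time intervals belonging to an arc where $\cos\theta>1/2$, the strong law gives $\lambda_{n''}\to1$. Thus $\lambda_n$, which is rational and moves by steps $O(1/n)$, satisfies

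$$\lambda_n<\sqrt2/3<\lambda_{n+1}<2/3$$

infinitely often. At such a step an E point joins group 2 while $x_2^n=o_1$, which requires $\cos\theta_n\ge1/2$, and then $x^{n+1}=(x_1^n,o_2)$. So there is a limit point $(\theta,o_2)$ with $\theta$ on the circle and $\cos\theta\ge1/2$.

For this $k$-point ties have probability zero. The second cell contains no points of type A and all points of types C and E, which have equal mass. By (3.6) with $\lambda=1$, the point $o_3$ has smaller cost on this cell than $o_2$. Hence the limit point is not weakly unbiased.

Finally, for $k>2$, adjoin $k-2$ atoms, each at distance 2 from every other point, and rescale the remaining probability. With positive probability $z_3,\dots,z_k$ are these atoms. On the event considered above, groups $3,\dots,k$ then receive exactly the later copies of their atoms, and the other observations drive the process already analyzed. The function $W$ changes by a constant factor, and time changes asymptotically by a constant factor, so both conclusions persist. This proves theorem 3.
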